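# Resolution-Free QA-Calibration: Optimal Rates on Trees, and Why Trees Are Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

A QA-calibrated confidence score is reliable on the cells of one partition of the question-and-answer space, whose resolution is chosen before training. We ask whether one score can serve all resolutions, so that the calibration error of every group $g$ is governed by its own expected number $N_g$ of labeled examples. On a tree of groups, we determine up to logarithmic factors the sample complexity of meeting any list of per-depth error targets. The best rate available to all groups at once is $N_g^{-(\sqrt3-1)/2}$, and an explicit distribution-free scheme attains it. We then characterize the group families that admit any polynomial rate of this kind. They are exactly those whose groups can be assembled, on every finite sample, from sublinearly many cells of a single tree. Halfplanes qualify. Discs, rectangles and two crossing partitions do not.

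## 1 Introduction

The users of a question-and-answering (QA) system have interests of very different breadth. One asks about everything, another about medicine, and a third about a single drug. Each wants the reported confidence to be calibrated on their own questions.

Manggala et al. (2025) formalized this wish as *QA-calibration*. They partition the QA pairs with a kd-tree and calibrate within each cell. They list as a limitation that the depth of the tree must suit the user. A shallow tree promises nothing to the specialist, and a deep tree gives the generalist only the weak guarantee of a small cell.

The natural goal is a score whose error on *every* group is polynomially small in that group's own sample size. For risk minimization this is possible even with arbitrary overlaps (Tosh & Hsu, 2022). Known multicalibration bounds do not provide it. With $W$ possible scores, they give an error of about $1/W+\sqrt{W/N_g}$ on group $g$ (Noarov et al., 2025), and no single $W$ suits all group sizes.

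**Our Contributions:**

1. We give a formula, tight up to logarithmic factors, for the number of labels needed to meet prescribed QA-calibration errors at all depths of a tree (Theorem 3.2).
2. We calibrate all groups of any hierarchy simultaneously at the rate $N_g^{-\gamma_*}$, where $\gamma_*=(\sqrt3-1)/2\approx0.366$. This exponent is optimal (Theorem 3.3). It exceeds the exponent $1/3$ that general multicalibration offers even to the largest groups.
3. We prove that tree structure is necessary. A family admits some polynomial rate of this kind if and only if it is *tree-like*, a purely combinatorial condition (Theorem 3.4).

## 2 Defining Resolution-Free QA-Calibration

### 2.1 Notation

An input $x$ consists of a question, an answer and, optionally, an elicited confidence. Inputs form a countable set $\mathcal X$. We observe $N$ i.i.d. copies of $(X,Y)\sim P$, where $Y\in\{0,1\}$ records whether the answer is correct. Write $\mu(x)=\mathbb E[Y\mid X=x]$. For a group $g\subseteq\mathcal X$, write $N_g=NP(g)$.

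A confidence function $h$ reports a score $H$ from a finite subset of $[0,1]$, choosing $v$ with probability $h(v\mid X)$. A *scheme* maps the sample to a confidence function. The letter $C$ denotes a constant that may change between occurrences, and $\alpha\in(0,1/3]$ is a failure probability.

**Definition 2.1 (Calibration error on a group).** Let
$$\operatorname{err}(h,g)=\sum_v\big|\mathbb E[\mathbf 1_g(X)\,h(v\mid X)(Y-v)]\big|,\qquad \mathrm{CE}(h\mid g)=\frac{\operatorname{err}(h,g)}{P(g)}.$$
Groups of mass zero are ignored. The QA-calibration error of Manggala et al. for a partition $\beta$ is $\mathrm{CE}(h;\beta)=\sum_{s\in\beta}\operatorname{err}(h,s)$.

The quantity $\operatorname{err}(h,g)$ is at most $P(g)$, convex in $h$, and subadditive over disjoint unions. Replacing $g$ by $g'$ changes it by at most $P(g\triangle g')$. Also,
$$\operatorname{err}(h,g)=\max_{\sigma:[0,1]\to[-1,1]}\mathbb E[\mathbf 1_g(X)\,\sigma(H)(\mu(X)-H)].\tag{1}$$

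### 2.2 All Resolutions Instead of One

**Example 2.1.** Consider $K$ equally likely topics with widely varying accuracies. Reporting the overall empirical accuracy gives the generalist error $O(N^{-1/2})$, but gives specialists constant error. Reporting each topic's empirical accuracy gives specialists error about $\sqrt{K/N}$. If the reported values are distinct, their errors cannot cancel, so the generalist also suffers $\sqrt{K/N}$.

**Definition 2.2 (Resolution-free calibration).** A family $\mathcal G$ admits *resolution-free calibration with exponent* $\gamma\in(0,1]$ if there are a scheme and a function $A(N)=N^{o(1)}$ such that, for every $P$ and $N$, with probability at least $2/3$,
$$\mathrm{CE}(h\mid g)\le A(N)\,N_g^{-\gamma}\qquad\text{for all }g\in\mathcal G.\tag{2}$$

### 2.3 Generalizing the kd-tree

Listing the leaves of a tree from left to right turns every cell into an interval. Conversely, an interval among $n$ ordered points is a union of $O(\log n)$ cells of a balanced tree. We can therefore describe tree structure through linear orders.

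**Definition 2.3 (Tree-like family).** $\mathcal G$ is *tree-like* if there are $\lambda\in(0,1)$ and $B(n)=n^{o(1)}$ with the following property. Every finite $Z\subseteq\mathcal X$ has a linear order in which each $g\cap Z$, $g\in\mathcal G$, is a union of at most $B(|Z|)\,|g\cap Z|^{1-\lambda}$ intervals.

We may assume that $A$ and $B$ are nondecreasing and at least $1$.

## 3 Achieving Resolution-Free QA-Calibration

Small cells must share score values so that their sampling errors can cancel. Rounding to a common grid achieves this but introduces bias. We remove the bias by exchanging scores.

For instance, take two equally likely topics with accuracies $0.2$ and $0.8$. Let them report $1/4$ and $3/4$ respectively, but let each use the other's value with probability $1/12$. Each topic then has error below $0.1$, and their union is exactly calibrated.

Our scheme applies this idea at every scale. Its input is a binary tree of nested cells, with root $\mathcal X$ and depth at most $D$. Each node $c$ has a tolerance $\delta_c\in(0,1]$, and tolerances do not decrease from the root to the leaves.

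Put $L=D+\log(N/\alpha)$ and $K=\lceil\log N\rceil$. Split the sample into $D+1+K$ batches of size $n=\lfloor N/(D+1+K)\rfloor$. Set $\kappa=C_0L/n$ for a large absolute constant $C_0$.

### 3.1 Step 1: Pairing

A *piece* is a function $w:\mathcal X\to[0,1]$. Its mass is $p(w)=\mathbb E\,w(X)$ and its mean is $m(w)=\mathbb E[w(X)Y]/p(w)$, with $0/0=0$. Every node $c$ passes one piece $w_c$ to its parent. For a node at depth $j$, the empirical mass $\hat p$ and empirical mean $\hat m$ of this piece are computed on batch $j$.

**Algorithm 1 (Pairing).** Set $w_c=\mathbf 1_c$ at the leaves and work upward. At an internal node $c$, name the children's pieces $w_1,w_2$ so that $\hat p_1\le\hat p_2$.

1. Let $\tau$ be the least integer power of two that is at least $\max\{\delta_c,\sqrt{\kappa/\hat p_1}\}$. If $\hat p_1=0$, let $\tau=\infty$.
2. If $|\hat m_1-\hat m_2|\le100\tau$, *merge*: set $w_c=w_1+w_2$.
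3. Otherwise *pair*: set $w_c=(1-\hat p_1/\hat p_2)w_2$, and retain $w_1$ and $(\hat p_1/\hat p_2)w_2$ at $c$.
   - Name the retained pieces $w_c^-,w_c^+$ so that $\hat m^-<\hat m^+$.
   - Let $v_c^-$ be the multiple of $\tau$ in $[\hat m^-+\tau,\hat m^-+2\tau)$.
   - Let $v_c^+$ be the multiple of $\tau$ in $(\hat m^+-2\tau,\hat m^+-\tau]$.

Merging like values and cancelling equal masses of unlike values is borrowed from the majority-vote algorithm of Boyer & Moore (1991).

### 3.2 Step 2: Exchanging

Fix a paired node and drop its subscript. The piece $w^-$ reports $v^+$ with probability $u^+$, and $v^-$ otherwise. The piece $w^+$ reports $v^-$ with probability $u^-$, and $v^+$ otherwise. For $u=(u^-,u^+)$, define the residuals
$$r^-(u)=\big((1-u^+)w^-(X)+u^-w^+(X)\big)(Y-v^-),$$
$$r^+(u)=\big((1-u^-)w^+(X)+u^+w^-(X)\big)(v^+-Y).$$

**Algorithm 2 (Exchanging).** At each paired node, start from $u_0=0$. For $t=1,\dots,K$, set
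$$u_t=u_{t-1}-\frac{\hat{\mathbb E}_t\,r(u_{t-1})}{\hat p_1(v^+-v^-)},$$
clipped to $[0,1]^2$. Here $\hat{\mathbb E}_t$ averages over the $t$-th remaining batch.

**Training Process.** Run Algorithm 1 and then Algorithm 2.

**Test Process.** The retained pieces and $w_{\rm root}$ sum to $1$. On input $x$, select one of them, choosing $w$ with probability $w(x)$. A retained piece reports as above, using $u_K$. The root piece reports its empirical mean.

### 3.3 Distribution-Free Analysis

The following quantity controls how many score values are created inside a node $s$:
$$\Lambda(s)=\inf_{0<\eta\le1}\Big(\frac1\eta+\#\{\text{internal nodes }c\text{ in the subtree of }s:\ \delta_c<\eta\}\Big).$$

**Theorem 3.1 (Guarantee for every cell).** For every $P$, with probability at least $1-\alpha$, every node $s$ satisfies
$$\mathrm{CE}(h\mid s)\le CL^2\Big(\delta_s+\sqrt{\Lambda(s)/N_s}\Big).$$

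The proof is in Appendix A. Suitable tolerances give the next two results, which are proved in Appendix B.

**Theorem 3.2 (Sample complexity of any error profile).** Let $\beta_0,\dots,\beta_D$ be the partitions at the depths of a complete binary tree with nonempty leaves. For targets $0<\epsilon_0\le\dots\le\epsilon_D\le10^{-3}$, put
$$N^*=\max_{0\le j\le k\le D}\frac{\min\{2^k,\ 2^j/\epsilon_k\}}{\epsilon_j^2}.$$

(a) If $N\ge CL^6N^*$, there is a scheme that, for every $P$, achieves $\mathrm{CE}(h;\beta_j)\le\epsilon_j$ for all $j$ with probability at least $1-\alpha$. On the same event, $\mathrm{CE}(h\mid s)\le\epsilon_j$ for every $s\in\beta_j$ with $P(s)\ge2^{-j-1}$.

(b) Any scheme that, for every $P$, achieves $\mathrm{CE}(h;\beta_j)\le\epsilon_j$ for all $j$ with probability at least $2/3$ needs $N\ge N^*/C$.

Ordering the targets loses nothing, since refining a partition cannot decrease its error. The terms with $j=k$ are the costs of the separate depths. The terms with $j<k$ are the cost of serving two depths with one score.

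**Theorem 3.3 (Optimal resolution-free rate).** Let $\gamma_*=(\sqrt3-1)/2$.

(a) For every linear order on $\mathcal X$ there is a scheme such that, for every $P$, with probability at least $1-\alpha$, all intervals $g$ satisfy
$$\mathrm{CE}(h\mid g)\le C\log^4(N/\alpha)\,N_g^{-\gamma_*}.$$
In particular, this covers all cells of a tree, whatever its shape or size.

(b) Fix $\gamma>\gamma_*$. A scheme satisfying (2) on the cells of a complete binary tree with nonempty leaves and depth at least $\log_2N$ must have $A(N)\ge N^{\Omega(1)}$.

**Applying Theorem 3.3 to Elicited Scores.** Suppose the elicited confidence takes $R$ values. Order inputs by this value first and by tree position second. Each cell $g$ splits into $R$ intervals. By concavity, their errors sum to at most $P(g)\,\epsilon_g$, where $\epsilon_g=\tilde O((R/N_g)^{\gamma_*})$.

Now let a user with topic $g$ gain $Y-\theta$ from each accepted answer. By (1), replacing $Y$ by $H$ changes the expected gain by at most $\epsilon_g$ for any rule based on $H$ and the elicited confidence. Accepting when $H\ge\theta$ is therefore within $2\epsilon_g$ of the best such rule. This holds for all $g$ and $\theta\in[0,1]$ at once.

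### 3.4 Tree Structure Is Necessary

**Theorem 3.4 (Characterization).** A family $\mathcal G$ containing $\mathcal X$ admits resolution-free calibration with some positive exponent if and only if it is tree-like. More precisely:

(a) A tree-like family with parameter $\lambda$ admits the exponent $\lambda\gamma_*$.

(b) A family admitting the exponent $\gamma$ has finite VC dimension. It is tree-like with $\lambda=\gamma/(300d)$, where $d\ge1$ bounds its dual VC dimension. This holds even if the scheme is told the distribution of $X$.

The proof is in Appendix C. The obstruction behind (b) is a *comb*: many small disjoint groups that are cut across by a few large ones. The large groups force the score to take many values inside a typical small group, which has too few labels to calibrate them. We show that a family without such combs is tree-like.

## 4 Related Work

**Multicalibration.** Multicalibration was introduced by Hébert-Johnson et al. (2018). Collina et al. (2026) showed that the minimax value of $\max_g\operatorname{err}(h,g)$ is $\tilde\Theta(N^{-1/3})$. Noarov & Roth (2026) attain this rate deterministically, and Okoroafor (2026) attains it with an ERM oracle. These results give all groups the same mass-weighted tolerance, so they do not decide how different scales trade off.

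Lu et al. (2026) use randomized rounding to obtain the rate $N^{-2/5}$ for a weaker goal, overall calibration together with correct group means. Our lower bounds adapt the perturbed staircases of Gibbs & Tibshirani (2025), Collina et al. and Lu et al., along with their idea that calibration constraints can force accuracy.

**Rates That Depend on Group Size.** Tosh & Hsu (2022) obtain excess risk $\tilde O(N_g^{-1/2})$ on arbitrary overlapping groups. Deng & Hsu (2024) do so for hierarchies with a decision tree. Theorems 3.3 and 3.4 show that calibration differs both in its rate and in the families it permits.

**Crossing Numbers.** Definition 2.3 asks for spanning paths of small *relative crossing number*, a notion due to Har-Peled & Sharir (2011). Appendix C uses the reweighting method of Chazelle & Welzl (1989), the one-inclusion density bound of Haussler et al. (1994), and the forward and backward martingale argument of Aden-Ali et al. (2023).

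## 5 Instantiations

Each family below includes $\mathcal X$. Geometric families are taken on rational points.

| Groups | Best resolution-free exponent |
|---|---|
| Cells of an infinite complete binary tree; intervals of the line | $\gamma_*$ |
| Halfplanes | between $\gamma_*/2$ and $\gamma_*$ |
| Rows and columns of $\mathbb N^2$ (say, topics and languages) | none |
| Rectangles or discs in the plane; halfspaces in dimension $\ge3$ | none |

**Halfplanes.** Har-Peled & Sharir show that $n$ planar points have a spanning tree in which a line with $k\le n/2$ points on one side crosses $O(\sqrt k\log(n/k))$ edges. A depth-first order gives $\lambda=1/2$. For the upper limit, halfplanes realize all intervals of points on a parabola.

**Negative Cases.** By Corollary C.2, it suffices to realize on arbitrarily large grids the columns, together with either the rows or their initial unions. This is immediate for $\mathbb N^2$ and for rectangles. For discs, place the columns on very short radial segments near a circle, and cut across them with concentric discs. Lifting to a paraboloid turns discs into halfspaces.

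## 6 Conclusions

The depth of a calibration tree need not be chosen in advance. One score can serve every cell, at the unavoidable cost of lowering the exponent from $1/2$ to $(\sqrt3-1)/2$. Beyond tree-like families, no polynomial rate is possible.

**Limitations.** Our schemes report randomized scores. The lower bounds cover deterministic scores too, but we do not determine their optimal exponent. Theorem 3.4 decides whether the exponent is positive without determining its value. We have not optimized constants or run experiments.

## Appendix A. Proof of Theorem 3.1

If $n=0$ the bound is trivial. Otherwise $\kappa\le CL^2/N$.

### A.1 Concentration

Let a piece $w$ and a function $\phi$ with $|\phi(x,y)|\le w(x)$ be determined by $P$ and the batches already used. By Bernstein's inequality, the average over a fresh batch satisfies
$$|\hat{\mathbb E}\phi-\mathbb E\phi|\le10^{-3}\sqrt{\kappa\max\{p(w),\kappa\}},\tag{3}$$
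except with probability $2e^{-C_0L/C}$. We use (3) at most $C4^D(K+1)$ times. For large $C_0$, all these uses hold together with probability at least $1-\alpha$. We work on that event.

Apply (3) to $w_c$ and to $w_c\cdot(Y-m(w_c))$. Whenever $\max\{p,\hat p\}\ge\kappa$, this gives
$$0.99\le p/\hat p\le1.01,\qquad|\hat m-m|\le0.01\sqrt{\kappa/\hat p}.\tag{4}$$
Put $\rho(p)=\min\{1,\sqrt{\kappa/p}\}$. In all cases, $|\hat m-m|\le\rho(p)$ and $\rho(\hat p)\le2\rho(p)$.

### A.2 One Pair

Pairing requires $100\tau<1$, so $\hat p_2\ge\hat p_1\ge\kappa/\tau^2>\kappa$ and (4) applies. Write
$$\Delta=v^+-v^-\ge96\tau,\qquad e^-=v^--m(w^-),\qquad e^+=m(w^+)-v^+.$$
The masses $p^\pm$ lie in $[0.99\hat p_1,1.01\hat p_1]$, and $e^\pm\in[0.99\tau,2.01\tau]$. Direct calculation gives $\mathbb E\,r(u)=Ju-b$, where
$$J=\begin{pmatrix}p^+(\Delta+e^+)&p^-e^-\\p^+e^+&p^-(\Delta+e^-)\end{pmatrix},\qquad b=\begin{pmatrix}p^-e^-\\p^+e^+\end{pmatrix}.$$
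The matrix $M=I-J/(\hat p_1\Delta)$ has absolute row sums at most $0.06$. The entries of $b$ lie in $[0.98\hat p_1\tau,2.04\hat p_1\tau]$.

Let $\xi_t=(\hat{\mathbb E}_t-\mathbb E)\,r(u_{t-1})$. By (3), $\|\xi_t\|_\infty\le0.002\hat p_1\tau$. Before clipping,
$$u_t=Mu_{t-1}+(b-\xi_t)/(\hat p_1\Delta).$$
By induction $u_t\in[0,3\tau/\Delta]^2$, so clipping never acts. This has two consequences.

First, the score reported by a retained piece has expected distance at most $2.01\tau+3\tau<6\tau$ from that piece's mean.

Second, $\mathbb E\,r(u_t)=M\,\mathbb E\,r(u_{t-1})-(I-M)\xi_t$. Hence
$$\mathbb E\,r(u_K)=-M^Kb-\sum_{t=1}^KM^{K-t}(I-M)\xi_t.\tag{5}$$

### A.3 Pairs Inside a Cell

Fix a node $s$. We have
$$\mathbf 1_s=w_s+\sum_c(w_c^-+w_c^+),$$
where $c$ ranges over the paired nodes in the subtree of $s$. We first bound the error contributed by the sum.

For any $\eta$, pairs with $\delta_c\ge\eta$ use multiples of the least power of two that is at least $\eta$. There are at most $1/\eta$ such values in $(0,1)$. Every other pair uses two values. So at most $2\Lambda(s)$ values occur.

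For each value $v$, let $W_v$ be the sum of $w_c^-+w_c^+$ over the pairs that use $v$. Then $W_v\le\mathbf 1_s$ and $\sum_vp(W_v)\le2P(s)$.

The bias at $v$ is a signed sum, over these pairs, of one coordinate of (5). Its round-$t$ term has the form $(\hat{\mathbb E}_t-\mathbb E)\phi$. Here $\phi$ is determined before round $t$, and $|\phi|\le1.06\cdot0.06^{K-t}W_v$. Applying (3) to the rescaled $\phi$ bounds the absolute bias at $v$ by
$$p(W_v)/N+\sqrt{\kappa\,p(W_v)}+\kappa.$$

We may assume $\kappa\Lambda(s)\le P(s)$, since the theorem is otherwise trivial. Summing over $v$ with Cauchy–Schwarz bounds this contribution by $C\sqrt{\kappa\Lambda(s)P(s)}$.

### A.4 The Piece That Leaves the Cell

All later steps treat $w_s$ as a unit. The score reported by this piece therefore has the same distribution at every $x\in s$. Its contribution to $\operatorname{err}(h,s)$ is at most $p(w_s)$ times the expected distance of that score from $m(w_s)$.

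We bound this distance by following the piece up the tree. Put $U=P(s)\delta_s+\sqrt{\kappa P(s)}$. For every ancestor $c$ of $s$ and every $p\ge0$,
$$\min\{P(s),p\}\,(\delta_c+\rho(p))\le U.\tag{6}$$

*At a merge.* Let the piece carrying the remainder of $w_s$ have mass $p$, and let the other have mass $p'$. By the merge rule and A.1, their means differ by at most $C(\delta_c+\rho(\min\{p,p'\}))$. The carried mean moves by the fraction $p'/(p+p')$ of this difference. Since $p\rho(p)$ is nondecreasing, it moves by at most $C(\delta_c+\rho(p))$. The affected part of $w_s$ has mass at most $\min\{P(s),p\}$. By (6), the cost is at most $CU$.

*At a pairing.* Any part that continues upward keeps its mean. The part of $w_s$ retained here has mass at most $\min\{P(s),1.01\hat p_1\}$. It moves by at most $6\tau\le12(\delta_c+\rho(\hat p_1))$ in expectation. The cost is again at most $CU$.

*At the root.* Reporting $\hat m$ in place of $m$ costs at most $U$.

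By the triangle inequality, the total is at most $C(D+1)U$. Add the bound from A.3, use $\Lambda(s)\ge1$, and divide by $P(s)$. ∎

## Appendix B. Optimal Rates on Trees

### B.1 Proof of Theorem 3.2

**(a)** Let $T$ be twice the factor $CL^2$ in Theorem 3.1, and set $\delta_c=\epsilon_j/T$ at depth $j$. Put $M_j=\max_{k\ge j}\min\{2^{k-j},1/\epsilon_k\}$, so that $N^*=\max_j2^jM_j/\epsilon_j^2$.

For $s\in\beta_j$, take the first $k>j$ with $2^{k-j}\ge1/\epsilon_k$. Then $1/\epsilon_k\le M_j$ and $2^{k-j}\le2M_j$. Choosing $\eta=\epsilon_k/T$ gives $\Lambda(s)\le(T+2)M_j$. If no such $k$ exists, choosing $\eta=1$ gives $\Lambda(s)\le2^{D-j}\le M_j$. Thus
$$\mathrm{CE}(h\mid s)\le\epsilon_j/2+CL^3\sqrt{M_j/N_s}.$$
This proves the claim for individual cells. Averaging, with $\sum_{s\in\beta_j}\sqrt{P(s)}\le2^{j/2}$, proves it for $\beta_j$.

**(b)** Fix $j\le k$. We use only the targets at these two depths. Let $X$ be uniform on one point from each leaf. Let $W\ge1$ be the largest power of two not exceeding $\min\{2^{k-j},10^{-3}/\epsilon_k\}$.

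Split each $s\in\beta_j$ into its $W$ descendants at depth $j+\log_2W$, which we call blocks. Split $[1/4,3/4]$ into $W$ equal windows with centers $z_i$. On block $i$ of $s$, set
$$\mu_\theta=z_i+\zeta\theta_{s,i},\qquad\theta_{s,i}\in\{\pm1\},\qquad\zeta=20\epsilon_j\le0.02/W.$$

Since $\mu_\theta$ is constant on the cells of $\beta_k$, we have $\mathrm{CE}(h;\beta_k)=\mathbb E|H-\mu_\theta(X)|$. If this is at most $\epsilon_k$, then $H$ leaves the window of its block with probability at most $\epsilon_kW/0.23<0.005$.

Suppose $h$ meets both targets under $\theta$ and under $\theta'$, which differ in a fraction $f$ of their coordinates. Apply (1) in each $s\in\beta_j$, with $\sigma=(\theta_{s,i}-\theta'_{s,i})/2$ on window $i$ and $\sigma=0$ elsewhere. Comparing the two distributions gives
$$2\epsilon_j\ge\mathbb E[\sigma(H)(\mu_\theta-\mu_{\theta'})(X)]\ge2\zeta(f-0.01).$$
Hence $f\le0.06$.

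Estimate $\theta$ by any sign vector under which $h$ meets both targets, or arbitrarily if there is none. The expected fraction of wrong signs is at most $0.06+1/3<0.4$.

Changing one sign changes the law of the sample by at most $CN\zeta^2/(2^jW)$ in Kullback–Leibler divergence. If this were below $0.08$, Pinsker's inequality would bound the total variation distance by $0.2$. For uniform $\theta$, each sign would then be misestimated with probability at least $0.4$. Therefore $N\ge2^jW/(C\epsilon_j^2)$, as required. ∎

### B.2 Proof of Theorem 3.3

We use the relative VC inequality (see Li et al., 2001). Let a class have VC dimension $d$, and let $n_g$ count the members of $g$ among $\Theta(N)$ i.i.d. inputs. With probability at least $1-\alpha$, all $g$ in the class satisfy
$$n_g\le C(N_g+d\log(N/\alpha)),\qquad N_g\le C(n_g+d\log(N/\alpha)).\tag{7}$$

**(a)** Use half of the sample to build a balanced tree. Its leaves, in order, are the distinct sampled points and the gaps they leave. Then $L=O(\log(N/\alpha))$. By (7), every gap $g$ has $N_g\le CL$. Run our scheme on the other half, with $\delta_c=(1+n_c)^{-\gamma_*}$.

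For a node $s$, put $z=1+n_s$ and $\eta=(2z^{2\gamma_*})^{-\gamma_*}$. A node with $\delta_c<\eta$ has $n_c>z^{2\gamma_*}$. Each depth contains at most $z^{1-2\gamma_*}$ such nodes inside $s$. Since $2\gamma_*^2=1-2\gamma_*$, we also have $1/\eta\le2z^{1-2\gamma_*}$. Thus
$$\Lambda(s)\le(D+2)z^{1-2\gamma_*}.$$

If $N_s\ge CL$, then $z$ and $N_s$ are comparable by (7). Theorem 3.1 then gives
$$N\operatorname{err}(h,s)\le CL^3N_s^{1-\gamma_*}.$$
The same inequality is trivial for any set with $N_s\le CL$. Every interval is a disjoint union of $O(D+1)$ nodes and at most two parts of gaps. Subadditivity finishes the proof.

**(b)** Choose $k$ so that $2^k$ is within a factor two of $N^{\gamma/(1+\gamma)}$. On the distributions in B.1, (2) gives the targets $\epsilon_0=AN^{-\gamma}$ and $\epsilon_k=A(2^k/N)^\gamma$. If $\epsilon_k>10^{-3}$, then $A\ge N^{\Omega(1)}$ already. Otherwise B.1 gives
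$$CA^3\ge N^{2\gamma+\frac{\gamma}{1+\gamma}-1}=N^{\frac{2\gamma^2+2\gamma-1}{1+\gamma}}.$$
The exponent is positive for $\gamma>\gamma_*$. ∎

## Appendix C. Proof of Theorem 3.4

A set *separates* two points if it contains exactly one of them. The *trace* of $g$ on $Z$ is $g\cap Z$. In C.1 and C.2, we assume that $\mathcal G\ni\mathcal X$ satisfies Definition 2.2.

### C.1 Combs

**Lemma C.1.** Let $Z$ be partitioned into $m$ *teeth* of $t$ points each, where every tooth is the trace on $Z$ of a member of $\mathcal G$. Let a finite $\mathcal F\subseteq\mathcal G$ separate every two points of each tooth. Suppose each point of $Z$ lies in at most $w$ members of $\mathcal F$, where $w\ge1$. If $t\ge(2000A(|Z|))^{2/\gamma}$, then
$$m\le(|\mathcal F|+1)(tw)^{6/\gamma}.$$

*Proof.* Suppose not. Write $A=A(|Z|)$, and note that $t\ge\max\{A,4\cdot10^6\}$. Put $\zeta=1/(8wt^2)$ and
$$f=\frac14+\frac1{2w}\sum_{g\in\mathcal F}a_g\mathbf 1_g,$$
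where the $a_g$ are independent and uniform on $[0,1]$. On $Z$, this function takes values in $[1/4,3/4]$.

Two separated points have $f$-values within $2\zeta$ with probability at most $1/t^2$. Call a tooth *spread* if its values are pairwise more than $2\zeta$ apart. We can fix the $a_g$ so that at least half the teeth are spread.

Let $P_0$ have $X$ uniform on $Z$ and $\mu=f$. Take $N=\lfloor m\sqrt t/10\rfloor$, so that $m\le N\le|Z|$. When (2) holds, (1) and Hölder's inequality give
$$\begin{aligned}\mathbb E(H-f)^2&=\mathbb E[(H-\tfrac14)(H-f)]-\sum_{g\in\mathcal F}\frac{a_g}{2w}\mathbb E[\mathbf 1_g(H-f)]\\&\le AN^{-\gamma}\Big(1+\sum_{g\in\mathcal F}P_0(g)^{1-\gamma}\Big)\\&\le2Aw\Big(\frac{|\mathcal F|+1}{m}\Big)^\gamma\le2(tw)^{-5}\le10^{-4}\zeta^2.\end{aligned}$$

Call $h$ *accurate* on a tooth $T$ if $\Pr(|H-f(X)|>\zeta\mid X\in T)\le0.01$. By Markov's inequality, the last bound makes $h$ accurate on at least $98\%$ of the spread teeth. So there is a fixed spread tooth $T$ on which the scheme's output is accurate with probability at least $0.65$.

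For $\theta\in\{\pm1\}^T$, obtain $P_\theta$ by changing $\mu(x)$ to $f(x)+\theta_x/4$ on $T$. In (1), take $\sigma=\theta_x$ within distance $\zeta$ of $f(x)$, for each $x\in T$, and $\sigma=0$ elsewhere. Any $h$ that is accurate on $T$ then satisfies, under every $P_\theta$,
$$\mathrm{CE}(h\mid T)\ge0.99(\tfrac14-\zeta)-0.01>0.2.$$

Choose $\theta$ uniformly. Unless a point of $T$ is sampled twice, the sample has the same law as under $P_0$. A repeat has probability at most $(N/m)^2/(2t)\le0.005$. Hence $\mathrm{CE}(h\mid T)>0.2$ with probability at least $0.64$.

But (2) promises $\mathrm{CE}(h\mid T)\le A(\sqrt t/20)^{-\gamma}\le0.01$ with probability at least $2/3$. This is a contradiction. All the distributions used have the same law of $X$. ∎

**Corollary C.2.** $\mathcal G$ cannot realize, on grids $[m]\times[t]$ of all sizes, the $m$ columns together with either the $t$ rows or their initial unions. In particular, $\mathcal G$ has finite VC dimension.

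*Proof.* Take the columns as teeth, $|\mathcal F|=w=t$ and $m=\lceil t^{14/\gamma}\rceil$. Since $A(mt)=t^{o(1)}$, this contradicts Lemma C.1 for large $t$. ∎

The dual VC dimension is then finite too (Assouad, 1983). Let $d\ge1$ bound it, and set $\lambda=\gamma/(300d)$.

### C.2 From Combs to Trees

**Lemma C.3.** Suppose a finite $\mathcal F\subseteq\mathcal G$ separates all pairs among $b$ points. Keep each member independently with probability $\rho\in(0,1)$. With probability at least $1/2$, the points have at least $b\rho^{4d}$ distinct membership patterns in the kept family.

*Proof.* Let $\Phi(S)$ count the patterns in $S\subseteq\mathcal F$. For $g\in S$, the difference $e_g=\Phi(S)-\Phi(S\setminus\{g\})$ counts the pairs of patterns that differ only at $g$. So $e_g\le\Phi(S)/2$.

A subset of the Boolean cube of VC dimension at most $d$ spans at most $d$ edges per vertex (Haussler et al., 1994). Hence $\sum_ge_g\le d\Phi(S)$. Differentiating the product measure gives
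$$\frac{\mathrm d}{\mathrm d\rho}\mathbb E\log\Phi(S)=\frac1\rho\,\mathbb E\sum_{g\in S}-\log\Big(1-\frac{e_g}{\Phi(S)}\Big)\le\frac{2d}\rho.$$
Integrating gives $\mathbb E\log(b/\Phi(S))\le2d\log(1/\rho)$. Now apply Markov's inequality. ∎

**Lemma C.4.** There is a nondecreasing $B_1(n)=n^{o(1)}$ with the following property. If a finite $\mathcal F\subseteq\mathcal G$ separates all pairs in a set $Z$ of $n\ge2$ points, then
$$\sum_{g\in\mathcal F}|g\cap Z|^{1-\lambda}\ge n/B_1(n).$$

*Proof.* Write $|g|$ for $|g\cap Z|$. If the lemma fails, then for some $\eta>0$ there are arbitrarily large examples with $\sum_g|g|^{1-\lambda}\le n^{1-\eta}$. In such an example, at most $nz^{\lambda-1}$ members have size at least $z$. We extract a comb that violates Lemma C.1.

*Step 1: choose a scale.* Give each point $x$ the load $\sum_{g\ni x}|g|^{-\lambda}$. The loads sum to at most $n^{1-\eta}$, and at most one of them is zero. So at least $n/2-1$ points have load in $(0,2n^{-\eta}]$.

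For large $n$, each of these points lies in at most $z^\lambda$ members of size at most $z$, for every $z$. Every member containing such a point has size at least $n^\eta/2$.

Group these points dyadically by the size of their smallest member. This gives $k\ge n^\eta/4$ and a set $Z'$ of $nk^{-o(1)}$ points whose smallest member has size in $[k,2k)$.

*Step 2: find disjoint blocks.* Select each member of size in $[k,2k)$ independently with probability $p=(2k)^{-\lambda}/2$. A point of $Z'$ lies in exactly one selected member with probability at least $p/2$. Fix a selection with at least $nk^{-\lambda-o(1)}$ such points, and group them into blocks according to that member. Each block is the trace of its member on the union of the blocks.

There are at most $nk^{\lambda-1}$ blocks, each of size below $2k$. Those smaller than $\sqrt k$ hold at most $nk^{\lambda-1/2}$ points, a vanishing fraction. Discarding them leaves at least $nk^{-1-\lambda-o(1)}$ blocks.

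*Step 3: thin the separating family.* Keep each member of $\mathcal F$ independently with probability $\rho=k^{-1/(16d)}$. By Lemma C.3, each block retains at least $k^{1/4}$ patterns with probability at least $1/2$.

Members smaller than $k$ miss $Z'$. Sort the others into the size classes $[k,k^2),[k^2,k^4),\dots$. The number $R$ of classes is bounded in terms of $\eta$. A block with $k^{1/4}$ patterns has at least $k^{1/(4R)}$ patterns within a single class.

So for some class $[z,z^2)$, the expected fraction of blocks with that many patterns is at least $1/(2R)$. The fraction is then at least $1/(4R)$ with probability at least $1/(4R)$. The number of kept members of this class exceeds $8R$ times its mean with probability at most $1/(8R)$.

We can therefore fix a nonempty subfamily $\mathcal F'$ of the class with
$$|\mathcal F'|\le8R\rho\,nz^{\lambda-1},$$
which gives at least $k^{1/(4R)}$ patterns in each of $m\ge nk^{-1-\lambda-o(1)}$ blocks.

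*Step 4: apply Lemma C.1.* Put $t=\lceil(2000A(n))^{2/\gamma}\rceil=k^{o(1)}$. From each of these blocks, take $t$ points with distinct patterns as a tooth. With $w=z^{2\lambda}$, Lemma C.1 gives
$$nk^{-1-\lambda-o(1)}\le k^{-1/(16d)+o(1)}\,n\,z^{\lambda-1+12\lambda/\gamma}.$$
The exponent of $z$ is negative, and $z\ge k$. Letting $n\to\infty$ gives
$$\frac1{16d}\le2\lambda+\frac{12\lambda}\gamma\le\frac{14}{300d},$$
which is false. ∎

**Proof of Theorem 3.4(b).** Fix $Z$ with $|Z|=n\ge2$. Let $\mathcal S$ be the set of nonempty traces on $Z$. By Sauer's lemma, $|\mathcal S|=n^{O(1)}$. For $g\in\mathcal S$ put $b_g=|g|^{1-\lambda}$, and let $T=7B_1(n)\log n$.

We claim that for every probability vector $\omega$ on $\mathcal S$, any $n'\ge2$ points of $Z$ contain a pair with
$$\sum_{g\text{ separating the pair}}\omega_g/b_g\le T/n'.\tag{8}$$
Otherwise, select each $g$ independently with probability $\min\{1,\,3n'\omega_g\log n/(Tb_g)\}$. Each pair remains unseparated with probability at most $n^{-3}$. So all pairs are separated with probability at least $3/4$. With probability at least $1/2$, the selected $b_g$ sum to at most $6n'/(7B_1(n))$. An outcome with both properties contradicts Lemma C.4.

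Now give every trace weight $1$, and repeat the following until one point remains.

1. Among the remaining points, find a pair satisfying (8) for the normalized weights.
2. Join the pair by an edge, and remove one endpoint from the remaining points.
3. Multiply the weight of each separating trace by $1+1/b_g$.

The edges form a spanning tree. The final total weight is at most $|\mathcal S|\prod_{n'=2}^n(1+T/n')\le|\mathcal S|n^T$. A trace that separates $\chi$ edges has weight at least $2^{\chi/b_g}$. Hence $\chi\le n^{o(1)}b_g$.

In a depth-first order of the tree, that trace separates at most $2\chi$ consecutive pairs. It is therefore a union of $n^{o(1)}b_g$ intervals. ∎

### C.3 Proof of Theorem 3.4(a)

A tree-like family has finite VC dimension, because a shattered set has an alternating trace in every order. Constants below may depend on this dimension. Fix an order as in Definition 2.3 for every finite set.

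**The scheme.** Let $n=\lfloor N/3\rfloor$ and $Z_t=\{X_1,\dots,X_t\}$. For $n\le t<2n$, define $\pi_t:\mathcal X\to Z_t$ as follows. It fixes the points of $Z_t$. It sends any other $x$ to its predecessor in the order of $Z_t\cup\{x\}$, or to its successor if $x$ comes first.

Order $\mathcal X$ by the position of $\pi_t(x)$ in $Z_t$, breaking ties arbitrarily. Apply Theorem 3.3(a) to this order and the last $N-2n$ examples, with $\alpha=1/(10N)$. Call the result $h_t$. Output the mixture $h=\frac1n\sum_th_t$.

Let $n_g$ count the members of $g$ among the first $2n$ inputs. The set $g_t=\pi_t^{-1}(g)$ is a union of at most $J_g=B(N)n_g^{1-\lambda}$ intervals of the $t$-th order. We claim that, with probability at least $0.9$,
$$\sum_tP(g\triangle g_t)\le C(J_g+\log^2N)\qquad\text{for all }g\in\mathcal G.\tag{9}$$

We use two standard exponential supermartingale bounds. For adapted indicators $I_t$ with conditional means $p_t$, each of
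$$\sum I_t\le2\sum p_t+\ell,\qquad\sum p_t\le2\sum I_t+2\ell\tag{10}$$
holds with probability at least $1-e^{-\ell}$.

**Backward step.** Put $I_t(g)=\mathbf 1\{X_{t+1}\in g\triangle g_t\}$. Condition on the multiset of the first $2n$ inputs, and reveal them from last to first. At each stage, $X_{t+1}$ is uniform among the $t+1$ remaining entries.

If $I_t(g)=1$, then $X_{t+1}$ occurs once among these entries and $g$ separates it from a neighbor in $Z_{t+1}$. At most $4J_g$ entries qualify. So the conditional mean of $I_t(g)$ is at most $4J_g/n$.

These indicators depend on $g$ only through its trace on $Z_{2n}$, and there are $N^{O(1)}$ traces. By (10) and a union bound, $\sum_tI_t(g)\le8J_g+C\log N$ for all $g$.

**Forward step.** Finite VC dimension gives a family $\mathcal G'\subseteq\mathcal G$ of size $N^{O(1)}$ such that every $g$ has some $g'\in\mathcal G'$ with $P(g\triangle g')\le1/N$. By (7), applied to symmetric differences, every such $g\triangle g'$ contains at most $C\log N$ of the inputs.

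For $g'\in\mathcal G'$ and an index set $S\subseteq[2n]$ with $|S|\le C\log N$, consider the sets
$$E_t=g'\,\triangle\,\pi_t^{-1}\big(g'\triangle\{X_i:i\in S,\ i\le t\}\big).$$
Each $E_t$ is determined by $X_1,\dots,X_t$. There are $e^{O(\log^2N)}$ choices of $(g',S)$. By (10), all of them satisfy
$$\sum_tP(E_t)\le2\sum_t\mathbf 1\{X_{t+1}\in E_t\}+C\log^2N.$$

Given $g$, take its $g'$ and $S=\{i\le2n:X_i\in g\triangle g'\}$. Then $E_t=g'\triangle g_t$. Replacing $g'$ by $g$ changes the left sum by at most $1$ and the right sum by at most $|S|$. Together with the backward step, this proves (9).

**Conclusion.** With probability at least $2/3$, (7), (9) and the guarantees for all $h_t$ hold together. Convexity, subadditivity and Hölder's inequality then give
$$N\operatorname{err}(h,g)\le\frac1n\sum_t\Big(NP(g\triangle g_t)+C\log^4N\cdot J_g^{\gamma_*}\big(NP(g_t)\big)^{1-\gamma_*}\Big).$$

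We may assume $N_g\ge1$. By (7), $J_g\le N^{o(1)}N_g^{1-\lambda}$. By (9), the average of $NP(g\triangle g_t)$ obeys the same bound. The average of $NP(g_t)$ is therefore at most $N^{o(1)}N_g$. Jensen's inequality now yields $N\operatorname{err}(h,g)\le N^{o(1)}N_g^{1-\lambda\gamma_*}$, which is (2) with exponent $\lambda\gamma_*$. ∎
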